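# The Bias of the HAL-MLE Is of Second Order: Log-Spline Density Estimation without Undersmoothing

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Highly Adaptive Lasso maximum likelihood estimator (HAL-MLE) of order $k$ fits a log-spline, with a knot at every observation, under a total variation penalty. At the rate-optimal penalty, its bias and standard error are usually both taken to be of order $h^{k+1}$, where $h=n^{-1/(2k+3)}$. We show that for smooth densities the bias is far smaller. Let $k\ge1$ and let the log-density be $s$-Hölder, with $k+1<s\le 2k+2$. Up to logarithms, the bias for the probability of an interior interval $A$ is at most $h^s|A|+1/n$, and the pointwise bias is at most $h^{\min(s,2k+1)}$. The order $h^{2k+2}$, the square of the standard error, is attained, and we identify the leading term. There are three consequences. (i) An average of HAL-MLEs over subsamples is asymptotically normal around the truth and converges faster than $n^{-(k+1)/(2k+3)}$. (ii) If $s>k+3/2$, plug-in estimators are efficient without undersmoothing, targeting, or any smoothness of the gradient. (iii) The plug-in distribution function has strictly smaller second-order risk than the empirical one.

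## 1 Introduction

Let $X_1,\dots,X_n$ be i.i.d. from a density $p_0=e^{f_0}$ on $[0,1]$. Hou, Zhao, Li and van der Laan (2026) estimate $p_0$ by combining the log-spline link of Kooperberg and Stone (1992) with the Highly Adaptive Lasso (HAL) of van der Laan (2017, 2023). Their HAL-MLE is the density counterpart of locally adaptive regression splines (Mammen and van de Geer, 1997) and trend filtering (Tibshirani, 2014); see also Bak et al. (2021). This paper determines the size of its bias.

The existing theory treats the selected knots as a working model of dimension about $1/h$, and equates the bias with the approximation error $h^{k+1}$ of that model. This is why it calls for undersmoothing or for a targeting step (TMLE). It is also why its efficiency theorems restrict the gradient. The gradient must be well approximated by the selected basis in van der Laan, Benkeser and Cai (2023), and must have bounded variation in Qiu, Luedtke and Carone (2021).

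For fixed knots this reasoning is sound, because the mean of the fitted spline is a spline on the same knots. The knots of the HAL-MLE, however, move with the noise. We prove that the approximation error then cancels in expectation, not only at leading order but through as many as $k+1$ further powers of $h$. In this respect a HAL-MLE of degree $k$ behaves like a kernel estimator of order $2k+2$.

The closest results concern monotone regression. Dai, Song, Barber and Raskutti (2020) bound the bias of isotonic regression by $n^{-s/3}$, up to logarithms, for $1\le s\le2$. Banerjee, Durot and Sen (2019) use the smallness of that bias to accelerate the estimator by sample splitting, and we borrow their idea in Section 3.3. Arlot and Genuer (2014) find a similar cancellation for random partitions drawn independently of the data. For total variation denoising, the case $k=0$, there are a pointwise min–max formula (Chatterjee, 2024) and recent limit theorems (arXiv:2612.47023, 2612.50448). We know of no earlier bound for $k\ge1$ that puts the bias below the order of the standard error.

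Section 2 defines the estimator. Section 3 gives the bias theorems and pointwise inference. Section 4 treats pathwise differentiable estimands, and Section 5 discusses limitations. All proofs are in the appendices.

## 2 HAL Density Estimation

### 2.1 The Estimator

Fix $k\ge1$ and put

$$f_\beta(x)=\sum_{i=0}^k\beta_ix^i+\sum_{j=1}^n\beta_{k+j}\frac{(x-X_j)_+^k}{k!},\qquad p_f=\frac{e^f}{\int_0^1e^f}.$$

The HAL-MLE $\hat p_n=p_{f_{\hat\beta}}$ maximizes

$$P_n\log p_{f_\beta}-\lambda_n\sum_{j=1}^n|\beta_{k+j}|,\qquad \lambda_n=\tau h^{2k+2},\quad h=n^{-1/(2k+3)}.$$

Here $P_n$ is the empirical measure, and $\tau$ lies in a fixed interval $[\tau_1,\tau_2]\subset(0,\infty)$. The penalty equals $\lambda_n\mathrm{TV}(f_\beta^{(k)})$, and $\lambda_n$ has the usual rate-optimal order. As in locally adaptive splines, the polynomial part is unpenalized; Hou et al. discuss this variant in connection with moments. We write $\hat P_n$ and $\hat F_n$ for the fitted law and distribution function.

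### 2.2 The Assumption

**Assumption 2.1.** For some $s\in(k+1,2k+2]$ and $U<\infty$, the function $f_0=\log p_0$ and its derivatives up to order $r=\lceil s\rceil-1$ are bounded by $U$, and $|f_0^{(r)}(x)-f_0^{(r)}(y)|\le U|x-y|^{s-r}$.

This assumption is in force throughout. We write $O^+(a_n)$ for $O(a_n(\log n)^C)$, uniformly over such $f_0$ and over $\tau$. For a random variable, the notation means that every $L^q$ norm, $q<\infty$, obeys the bound. The interior is

$$\mathcal I_n=[2hL,\,1-2hL],\qquad L=(\log n)^{2k+6}.$$

**Remark 2.1.** We assume nothing about the selected knots. Hou et al. require a $J$-dimensional space to approximate a whole variation ball in $L^2$ at rate $O^+(J^{-k-1})$, and we cannot rely on that condition. The ball contains $2J$ orthogonal bumps of norm $cJ^{-k-1/2}$, and every $J$-dimensional space misses at least half the squared norm of one of them.

## 3 Theoretical Properties of the HAL-MLE

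### 3.1 The Bias

We first record the size of the error, against which the bias should be measured.

**Proposition 3.1 (Uniform convergence and standard error).** We have $\|\hat p_n-p_0\|_\infty=O^+(h^{k+1})$. For large $n$ and all $x\in\mathcal I_n$, $\operatorname{sd}\hat p_n(x)\ge c\,h^{k+1}L^{-1/2}$.

**Theorem 3.1 (Bias of the HAL-MLE).**

(a) Uniformly over intervals $A\subset\mathcal I_n$,
$$E\hat P_n(A)-P_0(A)=O^+\big(h^s|A|+n^{-1}\big).$$

(b) Uniformly over $x\in\mathcal I_n$,
$$E\hat p_n(x)-p_0(x)=O^+\big(h^{\min(s,\,2k+1)}\big).$$

Thus the ratio of bias to standard error vanishes at a polynomial rate, whatever the constant $\tau$. For example, take $k=1$ and $f_0\in C^4$. Up to logarithms, the standard error is $n^{-2/5}$ and the pointwise bias is at most $n^{-3/5}$. The bias averaged over any interior interval of length at least $h$ is at most $n^{-4/5}$.

To see the mechanism, consider the score of a knot placed at $y$:

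$$\mathcal R(y)=(P_n-\hat P_n)\,(\cdot-y)_+^k/k!.$$

The score equations confine $\mathcal R$ essentially to $[-\lambda_n,\lambda_n]$, and

$$E\hat p_n-p_0=(-1)^k(E\mathcal R)^{(k+1)}.$$

Each realization of $\mathcal R$ oscillates on the scale $h$, so each derivative costs a factor $1/h$. We show that $E\mathcal R$ does not oscillate on that scale. The proof has three steps.

1. The value $\mathcal R(x)$ is determined, up to a negligible error, by the data within $hL$ of $x$ (Appendix B).
2. Replacing these data by Gaussian noise changes $E\mathcal R(x)/\lambda_n$ by only $O^+(h^{k+1})$ (Appendix C).
3. The Gaussian expectation is $k+1$ times differentiable in the local shape of $p_0$, although the penalty is not smooth (Appendix D).

### 3.2 The Leading Term

**Theorem 3.2 (Exact bias of smooth functionals).** There is a continuous odd function $H_k:\mathbb R\to[-1,1]$, depending only on $k$, with $H_k(\vartheta)\to1$ as $\vartheta\to\infty$, such that for every $g\in C^{k+1}[0,1]$,

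$$E\hat P_ng-P_0g=-\lambda_n\int_0^1g^{(k+1)}(x)\,H_k(\vartheta(x))\,dx+o(\lambda_n),$$

where
$$\vartheta(x)=\big(\tau^{2k+3}/p_0(x)\big)^{1/(2k+1)}f_0^{(k+1)}(x).$$

In the mean, the sign function of the Lasso score equations is replaced by the continuous function $H_k$.

The theorem also shows that the range of $s$ in Theorem 3.1(a) cannot be extended. Take $f_0\in C^\infty$ with $\vartheta$ zero on one interval and large on another. Then $H_k\circ\vartheta$ is not a polynomial. Hence some smooth $g$ supported in $(0,1)$ has bias of exact order $h^{2k+2}$.

### 3.3 Pointwise Asymptotic Normality

Split the sample into $B$ blocks of size $N=n/B$, and fit the HAL-MLE on each block with penalty $\lambda_N$. Let $\bar p_n(x)$ and $\hat\sigma_n(x)$ be the sample mean and sample standard deviation of the $B$ fitted values. Put $h_N=N^{-1/(2k+3)}$.

**Theorem 3.3 (Averaged HAL-MLE).** Let $s\le2k+1$ and $N\asymp n^\nu$. Put $\nu_s=(2k+3)/(2s+1)<1$, and fix $x\in(0,1)$.

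(a) If $\nu=\nu_s$, then $E\{\bar p_n(x)-p_0(x)\}^2=O^+(n^{-2s/(2s+1)})$.

(b) If $\nu_s<\nu<1$, then, uniformly under Assumption 2.1,
$$\sqrt B\,\{\bar p_n(x)-p_0(x)\}/\hat\sigma_n(x)\Rightarrow N(0,1).$$

The intervals given by (b) need no information matrix. Their length is $O^+((nh_N)^{-1/2})$, which is smaller than $n^{-(k+1)/(2k+3)}$ by a power of $n$.

The rate in (a) is minimax for $s$-Hölder densities, up to logarithms (Tsybakov, 2009). Consequently, for $s\le2k+1$, the exponent in Theorem 3.1(b) cannot be improved.

## 4 Pathwise Differentiable Statistical Estimands

### 4.1 The Plug-in Estimator

**Theorem 4.1 (Efficiency without undersmoothing).** Let $s>k+3/2$. Suppose that
$$\Psi(p)-\Psi(p_0)=\int g\,(p-p_0)+O(\|p-p_0\|_\infty^2)\quad\text{as }\|p-p_0\|_\infty\to0,$$
where $g\in L^q[0,1]$ for some $q>2$. Then

$$\Psi(\hat p_n)-\Psi(p_0)=(P_n-P_0)g+o_P(n^{-1/2}).$$

If $g$ belongs to an $L^2$-Sobolev space of some positive order, the remainder is uniform in $\tau\in[\tau_1,\tau_2]$. In that case $\tau$ may be chosen from the data in any way.

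One rate-optimal fit is therefore efficient for moments, quantiles, entropy, and the probability of every Borel set. The obstruction of Bickel and Ritov (2003) does not apply, because $f_0$ is smoother than the class for which $\lambda_n$ is tuned.

### 4.2 Comparison with HAL-TMLE

The HAL-TMLE of $F_0(x)$ solves the efficient score equation exactly, so it equals the empirical value $F_n(x)$. Hou et al. observe in simulations that the untargeted plug-in sometimes does better than its efficient competitor. For distribution and survival functions, the gain is systematic.

**Theorem 4.2 (Second-order improvement).** For every $x\in(0,1)$ and every $\tau$,

$$E\{\hat F_n(x)-F_0(x)\}^2=\frac{F_0(x)\{1-F_0(x)\}}n-\frac hn\,\Delta_n,$$

where $(\log n)^{-C}\le\Delta_n\le(\log n)^C$ for large $n$.

Suitably tuned kernel estimators also improve on $F_n$ (Reiss, 1981). The HAL-MLE does so at the tuning used for the density, and targeting removes the gain.

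## 5 Discussion

The approximation error of the selected working model is real, but for smooth densities it contributes almost entirely to the variance. The results above are confined to one dimension, to $k\ge1$, and to an unpenalized polynomial part. Except in the last part of Theorem 4.1, the penalty is deterministic. We do not show that unrestricted cross-validation selects a penalty of this order. We also do not claim that a single HAL-MLE is pointwise normal. Finally, the pointwise bound stops at $h^{2k+1}$, while the bound for local averages reaches $h^{2k+2}$; we have not closed this gap.

## Appendix A. Notation and Score Equations

Put $m=k+1\ge2$, $\alpha=s-m\in(0,m]$ and $\varepsilon=h^m$. Then $nh\varepsilon^2=1$ and $\lambda_n=\tau\varepsilon^2$. Constants $c,C$ may change from line to line, and $n$ is large.

### A.1 A Quadratic Problem

Let $I$ be a compact interval of length at least one. Let $\mathcal D(I)$ consist of the functions whose $m$th derivative $D^mu$ is a finite measure on the interior of $I$. Put $\|g\|_{BV}=\|g\|_1+\mathrm{TV}(g)$ and $e_t=(\cdot-t)_+^k/k!$.

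A *noise* $\zeta$ is a finite signed measure plus the derivative of a continuous function. It acts on functions of bounded variation. Let $[\zeta]$ be the supremum of $|\zeta(A)|$ over subintervals $A$ of length at most 2. Cutting $I$ into cells $Q$ with lengths in $[1,2]$ and integrating by parts gives

$$|\zeta(g)|\le2[\zeta]\,\|g\|_{BV}.\tag{1}$$

On each cell we have the standard inequalities, for $0<\delta\le1$,

$$\begin{aligned}\sum_{j\le k}\|u^{(j)}\|_{L^1(Q)}&\le\delta|D^mu|(Q)+C\delta^{-k}\|u\|_{L^1(Q)},\\ \max_{j\le k}\|u^{(j)}\|_{L^\infty(Q)}&\le C\{\|u\|_{L^1(Q)}+|D^mu|(Q)\}.\end{aligned}\tag{2}$$

Fix a weight $c\le w\le C$ and a drift $|\phi|\le C$. Write $\langle g,u\rangle_w=\int guw$ and $\mu=D^mu+\phi\,dt$. For $u\in\mathcal D(I)$, a bounded function $\rho$ and a continuous function $R$, consider the equations

$$\zeta(g)-\int_I\rho g=\int_IR\,dD^mg\quad\text{for all }g\in\mathcal D(I),\qquad R\mu=\tau|\mu|.\tag{3}$$

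We call $(u,R)$ a *$\kappa$-solution* if (3) holds with $\|\rho-wu\|_\infty\le\kappa$ and $\|R\|_\infty\le\tau+\kappa^2$.

Define

$$V(\zeta)=\max_{u\in\mathcal D(I)}J(u),\qquad J(u)=\zeta(u)-\tfrac12\|u\|_w^2-\tau|\mu|(I).$$

By (1) and (2), $-J$ is coercive. Compact embedding in $W^{1,1}$ and strict concavity give a unique maximizer $u_I(\zeta)$. Put

$$R_I(\zeta)(t)=\zeta(e_t)-\langle e_t,u_I(\zeta)\rangle_w.$$

This pair is a $0$-solution. Indeed, optimality gives
$$\zeta(g)-\langle g,u_I\rangle_w\le\tau\{|\mu+D^mg|(I)-|\mu|(I)\}.$$
The left side therefore vanishes on polynomials of degree at most $k$, and Taylor's formula gives the first equation in (3). The choices $g=\pm e_t$ and $D^mg=-\mu$ give $|R_I|\le\tau$ and the second equation.

We use four elementary facts.

*Stability.* Let $u_1$ be a $\kappa$-solution for $\zeta_1$ on $I$, let $u_2=u_I(\zeta_2)$, and put $v=u_1-u_2$. Testing both systems with $v$ gives

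$$\|v\|_w^2\le(\zeta_1-\zeta_2)(v)+\kappa\|v\|_1+\kappa^2|\mu_2|(I).\tag{4}$$

In particular, $\theta\mapsto u_I(\zeta+w\theta)$ is 1-Lipschitz on $L^2(w)$.

*Values.* By the definition of $V$,

$$(\zeta_1-\zeta_2)(u_I(\zeta_2))\le V(\zeta_1)-V(\zeta_2)\le(\zeta_1-\zeta_2)(u_I(\zeta_1)).\tag{5}$$

*Constants.* We have $\int wu_I(\zeta)=\zeta(I)$. For $z\in\mathbb R$, adding $zw$ to $\zeta$ leaves $R_I$ unchanged, and

$$u_I(\zeta+zw)=u_I(\zeta)+z,\qquad V(\zeta+zw)=V(\zeta)+z\zeta(I)+\tfrac12z^2\textstyle\int_Iw.\tag{6}$$

*Gaussian integration by parts.* Let $\gamma=\sqrt w\,dW$, with $W$ a Brownian motion. Differentiate $EV(\gamma+zwg)$ at $z=0$, once by (5) and once by the Cameron–Martin formula. This gives

$$E\langle g,u_I(\gamma)\rangle_w=E[V(\gamma)\gamma(g)],\qquad g\in L^2(I).\tag{7}$$

### A.2 The HAL-MLE in Local Coordinates

The estimator exists almost surely when $n>k$. To see this, fix $\beta_0=0$. In a direction $\beta\ne0$, the concave objective has asymptotic slope $P_nf_\beta-\max f_\beta-\lambda_n\sum_j|\beta_{k+j}|$, which is negative. The fitted density is unique by strict concavity.

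The score equations say that $P_n-\hat P_n$ annihilates polynomials of degree at most $k$, that $|\mathcal R(X_j)|\le\lambda_n$, and that $\mathcal R(X_j)\hat\beta_{k+j}=\lambda_n|\hat\beta_{k+j}|$. By Taylor's formula,

$$(P_n-\hat P_n)g=\int\mathcal R\,dD^mg.\tag{8}$$

Fix a center $x$. Put $I_*=[-x/h,(1-x)/h]$ and $T_i=(X_i-x)/h$, and define

$$w(t)=p_0(x+ht),\qquad\phi(t)=f_0^{(m)}(x+ht),\qquad\xi=\varepsilon\sum_i\delta_{T_i}-\varepsilon^{-1}w\,dt,$$

$$u(t)=\frac{(\log\hat p_n-f_0)(x+ht)}\varepsilon,\qquad\rho(t)=\frac{(\hat p_n-p_0)(x+ht)}\varepsilon,\qquad R(t)=\frac{\mathcal R(x+ht)}{\varepsilon^2}.$$

Then (3) holds on $I_*$ with $\zeta=\xi$ and $\rho=w(e^{\varepsilon u}-1)/\varepsilon$. Moreover $|R(T_i)|\le\tau$ for every $i$.

Komlós, Major and Tusnády (1975) construct a Brownian bridge $\mathbb B$ with
$$P\{\|n(F_n-F_0)-\sqrt n\,\mathbb B\circ F_0\|_\infty>C\log n+z\}\le Ce^{-cz}.$$
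In local coordinates the bridge is $\gamma^\circ=\gamma-Zw$, where $Z=h\gamma(I_*)\sim N(0,h)$. Hence

$$\sup_{A\text{ an interval}}|\xi(A)-\gamma^\circ(A)|=O^+(\varepsilon),\qquad[\xi]+[\gamma]+[\gamma^\circ]=O^+(1).\tag{9}$$

## Appendix B. Uniform Bounds and Locality

**Lemma B.1.** Let (3) hold with $\|R\|_\infty\le2\tau$, and put $\Xi=1+[\zeta]$. Suppose either that $\rho=wu$, or that $\rho=w(e^{\varepsilon u}-1)/\varepsilon$ and $\varepsilon\Xi^m\le c$. Then, for every unit interval $Q\subset I$,

$$\max_{j\le k}\|u^{(j)}\|_\infty+|\mu|(Q)\le C\Xi^{2m}.$$

*Proof.* Let $\eta(t)=1/\cosh(t-t_0)$, so that $|\eta^{(j)}|\le C\eta$. Take $g=\eta u$ in (3), and apply (1) and the Leibniz rule:

$$\int\eta\rho u+\tau\int\eta\,d|\mu|\le C\Xi\Big(1+\sum_{j\le k}\int\eta|u^{(j)}|\Big).$$

By (2) with $\delta=c/\Xi$, the right side is at most $\frac\tau2\int\eta\,d|\mu|+C_1\Xi^m\int\eta|u|+C\Xi$. In both cases of the lemma, $\rho u\ge2C_1\Xi^m|u|-C\Xi^{2m}$. In the second case this follows from $\rho u\ge c|u|\min(|u|,1/\varepsilon)$. Thus $\int\eta|u|+\int\eta\,d|\mu|\le C\Xi^{2m}$ for every $t_0$, and (2) finishes the proof. ∎

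Suppose now that $w$ has $m$ bounded derivatives. Fix a nonzero smooth $\chi\ge0$ supported in $(0,1)$. For integers $j$, put $g_j=(-1)^m\chi^{(m)}(\cdot-j)/w$. By (3), every $\kappa$-solution with $\kappa\le1$ satisfies

$$\Big|\int\chi(\cdot-j)\,d\mu-\zeta(g_j)\Big|\le C_0.\tag{10}$$

Call $\zeta$ *$\ell$-oscillating* if every subinterval of length $\ell$ contains cells $[j,j+1]$ and $[j',j'+1]$ with $\zeta(g_j)>C_0$ and $\zeta(g_{j'})<-C_0$. Such noise forces knots of both signs, and these knots screen off distant data.

**Lemma B.2 (Locality).** Let $\ell,M\ge1$, $\kappa\le1$ and $L\ge2m\ell$ be arbitrary. Let $(u_1,R_1)$ and $(u_2,R_2)$ be $\kappa$-solutions on two intervals containing $[-L,L]$, with the same $\zeta,w,\phi$ on $[-L,L]$. Suppose that, on $[-L,L]$, $\zeta$ is $\ell$-oscillating, $|u_i|\le M$, and $|\mu_i|(Q)\le M$ for unit intervals $Q$. Then $v=u_1-u_2$ and $S=R_1-R_2$ satisfy

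$$\|v\|_{L^2[-1,1]}+\max_{j\le k}\|S^{(j)}\|_{L^\infty[-1,1]}\le C(ML)^C\big\{\kappa+e^{-cL/\ell^{m+1}}\big\}.$$

*Proof.* By (3), $(-1)^mS^{(m)}=-wv-e$ for some function $e$ with $|e|\le2\kappa$.

By (10), $\mu_1$ has mass of both signs in every interval of length $\ell$. So $R_1$ takes both values $\pm\tau$ there, and by continuity $|S|\le\kappa^2$ somewhere in that interval. An interval $Q$ of length $\ell'=2m\ell$ contains $m$ such points at mutual distances at least $\ell$. Taylor's formula and Lagrange interpolation at these points give

$$\max_{j\le k}\|S^{(j)}\|_{L^\infty(Q)}\le C\ell^m(\|v\|_{L^2(Q)}+\kappa).\tag{11}$$

The second equation in (3) gives $S\,D^mv\ge-\kappa^2(|\mu_1|+|\mu_2|)$. Let $r+\ell'\le L$. Take a smooth cutoff $0\le\eta\le1$ with bounded derivatives, equal to one on $[-r,r]$ and supported in $(-r-1,r+1)$. Then

$$-CML\kappa^2\le\int\eta S\,dD^mv=-\int\eta(wv+e)v+(-1)^m\sum_{j=1}^m\binom mj\int\eta^{(j)}S^{(m-j)}v.$$

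Put $G(r)=\int_{-r}^rv^2$. Applying (11) on the two intervals $r\le|t|\le r+\ell'$ yields

$$G(r)\le a\{G(r+\ell')-G(r)\}+a',\qquad a=C\ell^m,\quad a'=C\ell^mML\kappa^2.$$

As in the hole-filling argument of Widman (1971), rewrite this as
$$G(r)-a'\le\tfrac a{a+1}\{G(r+\ell')-a'\}.$$
Iteration gives $G(\ell')\le a'+CM^2Le^{-cL/\ell^{m+1}}$. One more application of (11) proves the lemma. ∎

From now on $I=[-L,L]$ with $L=(\log n)^{2m+4}$, unless stated otherwise.

**Lemma B.3.** There is an event $\mathcal E$, not depending on $\tau$, with $P(\mathcal E^c)=O(n^{-A})$ for every $A$, on which the following hold. The HAL-MLE is a $\kappa$-solution with a deterministic $\kappa=O^+(\varepsilon)$, and the functions $u^{(j)},\rho^{(j)}$, $j\le k$, are bounded by a power of $\log n$.

Moreover, $\|\rho\|_\infty=O^+(1)$. If $I\subset I_*$, then

$$\|\rho-wu_I(\xi)\|_{L^2[-1,1]}+\max_{j\le k}\|(R-R_I(\xi))^{(j)}\|_{L^\infty[-1,1]}=O^+(\varepsilon).\tag{12}$$

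*Proof.* Put $\ell=\log^2n$. Let $\mathcal E$ be the event on which

- the supremum in (9) is at most $\varepsilon\ell$;
- $[\gamma]\le\log n$ and $|Z|\le\sqrt h\log n$;
- every point of $[0,1]$ is within $\ell/n$ of an observation;
- $\gamma$ is $\ell$-oscillating with $C_0+1$ in place of $C_0$.

The variables $\gamma(g_j)$ are independent centered Gaussians with variances bounded below. So the last condition fails with probability at most $Ch^{-1}e^{-c\ell}$. The others follow from standard tail bounds. On $\mathcal E$, the noise $\xi$ is $\ell$-oscillating.

The function $\mathcal R$ is 1-Lipschitz. Hence $\|R\|_\infty\le\tau+h\ell\le2\tau$ on $\mathcal E$, and Lemma B.1 applies. It gives the stated derivative bounds and $\|\rho-wu\|_\infty=O^+(\varepsilon)$.

Since $(-1)^mD^mR=\xi-\rho$, the oscillation of $R^{(k)}$ on unit intervals is $O^+(1)$. As $R$ is bounded, $\|R'\|_\infty=O^+(1)$. The gaps between the $T_i$ are $O(\varepsilon^2\ell)$, so $\|R\|_\infty\le\tau+O^+(\varepsilon^2)$. This proves the first assertion. Lemmas B.1 and B.2 then give the remaining bounds on $\mathcal E$.

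To discard $\mathcal E^c$, it suffices to bound the moments of $M=\|\hat p_n\|_\infty$ by powers of $n$. Indeed, the $R^{(j)}$ are polynomially bounded, and Lemma B.1 controls $u_I(\xi)$.

Put $f=\log\hat p_n$. Comparison with the uniform density gives $P_nf\ge\lambda_n\mathrm{TV}(f^{(k)})\ge0$. Therefore $\mathrm{TV}(f^{(k)})$ and all $|f(X_i)|$ are at most $Cn\log M$. Let $\varsigma$ be the largest minimal separation among sets of $m$ observations. Interpolation gives $\|f'\|_\infty\le Cn\varsigma^{-k}\log M$. Since $\int e^f=1$, we also have $M\le C(1+\|f'\|_\infty)$. Hence $M\le Cn^2\varsigma^{-2k}$. Finally, splitting the sample into groups of size $m$ shows that $P(\varsigma<t)\le(Ct)^{\lfloor n/m\rfloor}$. ∎

Combining (4) with (1), (9) and Lemmas B.1 and B.3 also gives

$$\|u_I(\xi)-u_I(\gamma^\circ)\|_2=O^+(\sqrt\varepsilon),\qquad\|\rho-wu_{I_*}(\gamma^\circ)\|_{L^2(I_*)}=O^+(\sqrt{\varepsilon/h}).\tag{13}$$

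On $\mathcal E$, these bounds hold simultaneously for all $\tau$.

## Appendix C. Gaussian Comparison of Expectations

The error $\sqrt\varepsilon$ in (13) is too large for Theorem 3.1. For expectations we reduce it to $\varepsilon$ by comparing optimal values instead of maximizers. This device is familiar from universality arguments (e.g. Korada and Montanari, 2011).

**Lemma C.1.** If $I\subset I_*$, then, uniformly over $g$ of bounded variation on $I$,

$$E\langle g,u_I(\xi)\rangle_w-E\langle g,u_I(\gamma)\rangle_w=O^+(\varepsilon\|g\|_{BV}).$$

*Proof.* Both terms vanish for constant $g$, so assume $\int_Igw=0$. Extend functions on $I$ by zero. Put
$$\xi_-=\xi-\varepsilon\delta_{T_1},\qquad u=u_I(\xi),\qquad u_-=u_I(\xi_-),\qquad\Lambda=(u-u_-)(T_1).$$
By (4) and (5),

$$\|u-u_-\|_w^2\le\varepsilon\Lambda,\qquad0\le V(\xi)-V(\xi_-)-\varepsilon u_-(T_1)\le\varepsilon\Lambda.$$

The point $T_1$ has density $hw$ and is independent of $\xi_-$, so $n\varepsilon^2Eu_-(T_1)=E\int wu_-$. By exchangeability, $n\varepsilon^2Eu(T_1)=\varepsilon E\xi(u)+E\int wu$. Also $\int w(u-u_-)=(\xi-\xi_-)(I)\le\varepsilon$. Hence

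$$n\varepsilon^2E\Lambda\le\varepsilon E\xi(u)+\varepsilon=O^+(\varepsilon),\qquad E\|u-u_-\|_w^2=O^+(1/n).$$

Since $Eg(T_1)=0$, we obtain an empirical version of (7):

$$\begin{aligned}E[V(\xi)\xi(g)]&=n\varepsilon\,E[\{V(\xi)-V(\xi_-)\}g(T_1)]\\&=E\langle g,u_-\rangle_w+O^+(\varepsilon\|g\|_\infty)=E\langle g,u\rangle_w+O^+(\varepsilon\|g\|_{BV}).\end{aligned}$$

By (1), (5), (9) and Lemma B.1, we have $V(\xi)=O^+(1)$ and $V(\xi)-V(\gamma^\circ)=O^+(\varepsilon)$. Likewise $\xi(g)-\gamma^\circ(g)=O^+(\varepsilon\|g\|_{BV})$. So the left side equals $E[V(\gamma^\circ)\gamma^\circ(g)]$ up to the stated error.

Finally, $\gamma^\circ(g)=\gamma(g)$. By (6), $V(\gamma^\circ)-V(\gamma)$ is a function of $(Z,\gamma(I))$, which is independent of $\gamma(g)$. Now apply (7). ∎

## Appendix D. Smoothness of the Gaussian Mean

On $I=[-L,L]$, define $\mathcal B(w,\phi)=w\,Eu_I(\sqrt w\,dW)$. The results of this appendix hold for every $L\ge1$. They play the role that regularity of the effective Lagrangian plays in stochastic homogenization (Armstrong, Ferguson and Kuusi, 2020).

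Different weights give mutually singular noises, so we begin in finite dimensions, with a change of variables of the kind studied by Ramer (1974).

**Lemma D.1.** Let $\Gamma$ be a finite convex function on $\mathbb R^d$. Let $A_y$ be symmetric matrices with spectrum in $[c,C]$, and let $\theta_y$ be vectors, both smooth in $y\in[-1,1]$. Put

$$v_y(Y)=\arg\max_v\{Y^\top v-\tfrac12v^\top A_yv-\Gamma(v)\},\qquad Y\sim N(A_y\theta_y,A_y).$$

Suppose that, for some $K\ge1$, each derivative of $A_y$ (in operator norm), each derivative of $\theta_y$, and each $L^q$ norm of $|v_y(Y)-\theta_y|$ is $O(K)$, uniformly in $y$. Then, for every $r\ge1$,
$$|\partial_y^rEv_y(Y)|\le C_rK^{C_r}d^{r/2}.$$

*Proof.* Fix $y_0$, and change coordinates so that $A_{y_0}=\mathrm{Id}$. The proximal map $\pi=v_{y_0}$ is Lipschitz, and its derivative is symmetric with $0\preceq D\pi\preceq\mathrm{Id}$ almost everywhere.

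For $y$ near $y_0$, the map $T_y(\eta)=\eta+(A_y-\mathrm{Id})\pi(\eta)$ is a bi-Lipschitz bijection. It satisfies $v_y(T_y\eta)=\pi(\eta)$, because
$$T_y\eta-A_y\pi(\eta)=\eta-\pi(\eta)\in\partial\Gamma(\pi(\eta)).$$

Let $G$ be standard normal, and put $\eta=\theta_{y_0}+G$ and $u=\pi(\eta)-\theta_{y_0}$. The substitution $Y=T_y\eta$ gives $Ev_y(Y)-\theta_{y_0}=E[u\,e^{\psi(y)}]$, where

$$\psi(y)=\log\det\{\mathrm{Id}+(A_y-\mathrm{Id})D\pi\}-\tfrac12\log\det A_y-\tfrac12z_y^\top A_y^{-1}z_y+\tfrac12|G|^2,$$
$$z_y=G+(A_y-\mathrm{Id})u-A_y(\theta_y-\theta_{y_0}).$$

The nonsmooth objects $u$ and $D\pi$ no longer depend on $y$. Since $u$ grows at most linearly in $G$, we may differentiate under the expectation near $y_0$. There $\psi(y_0)=0$ and

$$\psi'(y_0)=\operatorname{tr}(A'D\pi)+\tfrac12(G^\top A'G-\operatorname{tr}A')-G^\top(A'u-\theta').$$

The last two terms are $O(K^C\sqrt d)$ in every $L^q$.

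For the first term, the substitution $G\mapsto G+u$ gives
$$E[\det(\mathrm{Id}+D\pi)\,e^{-G^\top u-|u|^2/2}]=1.$$
Since $\log\det(\mathrm{Id}+D\pi)\ge\frac12\operatorname{tr}D\pi$, the variable $\frac12\operatorname{tr}D\pi-G^\top u-\frac12|u|^2$ exceeds $z$ with probability at most $e^{-z}$. Thus $|\operatorname{tr}(A'D\pi)|\le\|A'\|\operatorname{tr}D\pi$ is also $O(K^C\sqrt d)$ in every $L^q$.

For $i\ge2$, we have the crude bound $|\psi^{(i)}(y_0)|\le C_iK^{C_i}(d+|G|^2+|u|^2)$. So $\psi^{(i)}(y_0)=O(K^{C_i}d^{i/2})$ in every $L^q$, for all $i\ge1$. The chain rule and Hölder's inequality finish the proof. ∎

**Lemma D.2.** Let $y\mapsto(w_y,\phi_y)\in L^\infty(I)^2$ be smooth on $[-1,1]$. Suppose that $w_y\ge c$, and that the path and each of its derivatives are bounded by constants. Then $y\mapsto\mathcal B(w_y,\phi_y)\in L^2(I)$ has $m$ continuous derivatives, all bounded by $CL^C$.

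*Proof.* **Truncation.** Cut $I$ into $\lceil2L\rceil2^j$ equal cells. Let $\Pi_j$ be the orthogonal projection in $L^2(dt)$ onto piecewise polynomials of degree at most $k$. On each cell $Q$, Taylor's formula gives

$$\|u-\Pi_ju\|_{L^\infty(Q)}+\mathrm{TV}_Q(u-\Pi_ju)\le C2^{-jk}|D^mu|(Q).\tag{14}$$

Let $V_j$ be the supremum over $\mathcal D(I)$ of

$$J_j(u)=\gamma(\Pi_ju)-\tfrac12\|\Pi_ju\|_w^2-\tau|D^mu+\phi\,dt|(I).$$

This is a problem of the form in Lemma D.1, in dimension $O(L2^j)$. The matrix $A_y$ is the Gram matrix of an orthonormal basis under the weight $w_y$. The vector $\theta_y$ is the projection of the $m$-fold primitive of $\phi_y$ from $0$. The convex function is $\Gamma(v)=\inf\{\tau|D^mg|(I):\Pi_jg=v\}$. The optimal value of $\Pi_ju$ is $u_j=v_y(Y)-\theta_y$.

**Truncation error.** For $0<\delta\le1$ and all $j$,

$$\|\Pi_ju\|_{BV}\le C\delta|D^mu|(I)+C\delta^{-k}\|\Pi_ju\|_1.$$

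If $2^{-j}\le\delta$, this follows from (2) and (14). Otherwise it follows from $\|\Pi_ju\|_{BV}\le C2^j\|\Pi_ju\|_1$.

Let $\Omega=1+\sup_{|A|\le2}|\gamma(A)|/|A|^{1/3}$, the supremum being over intervals. Each $L^q$ norm of $\Omega$ is $O(L)$. Take $\delta=c/\Omega$ and compare with $u=0$. Every $u$ within 1 of the supremum of $J_j$, or of $J$, then satisfies
$$\|u\|_2+|D^mu|(I)\le C(L\Omega)^C.$$
The same bound holds for $\|u_j\|_2$. By (14),

$$|\gamma(u-\Pi_ju)|+\|u-\Pi_ju\|_2\le C\Omega\,2^{-j(k+1/3)}|D^mu|(I).$$

Consequently $|V-V_j|\le C(L\Omega)^C2^{-j(k+1/3)}$. Identity (7) holds for $(V_j,u_j)$ by the same proof. Subtracting the two identities gives

$$\|Eu_I(\gamma)-Eu_j\|_2\le CL^C2^{-j(k+1/3)}.$$

**Summation.** Let $d_j(y)=Eu_{j+1}-Eu_j$. Its supremum norm in $y$ is at most $CL^C2^{-j(k+1/3)}$. By Lemma D.1, that of its $r$th derivative is at most $C_rL^{C_r}2^{jr/2}$. Apply the Landau–Kolmogorov inequality
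$$\|d_j^{(i)}\|\le C\big(\|d_j\|+\|d_j\|^{1-i/r}\|d_j^{(r)}\|^{i/r}\big)$$
with $r=5m$ and $i\le m$. Since $k+\frac13\ge\frac23m$, the resulting exponent of $2^j$ is at most $-\frac45\cdot\frac23m+\frac12m=-\frac m{30}$. Hence the series $Eu_0+\sum_jd_j$ converges in $C^m$, with norm at most $CL^C$. Multiplying by $w_y$ proves the lemma. ∎

**Corollary D.3.** If $(w,\phi)$ and $(\tilde w,\tilde\phi)$ differ by at most $cL^{-m-1}$ in supremum norm, then

$$\Big|\int g\{\mathcal B(w,\phi)-\mathcal B(\tilde w,\tilde\phi)\}\Big|\le CL^C\big(\|w-\tilde w\|_\infty\|g\|_2+\|\phi-\tilde\phi\|_\infty\|g\|_1\big).$$

*Proof.* For the weight, apply Lemma D.2 to the path $w+cy(\tilde w-w)/\|\tilde w-w\|_\infty$.

For the drift, let $\Theta$ be the $m$-fold primitive of $\tilde\phi-\phi$ from $0$. The solution with drift $\tilde\phi$ is $u_I(\gamma+w\Theta)-\Theta$. By the Cameron–Martin formula, its mean at $t$ differs from $Eu_I(\gamma)(t)$ by at most
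$$|\Theta(t)|+\{Eu_I(\gamma)(t)^2\}^{1/2}\big(e^{\|\Theta\|_w^2}-1\big)^{1/2}.$$
By Lemma B.1, this is at most $CL^C\|\phi-\tilde\phi\|_\infty$. ∎

## Appendix E. Proofs for Section 3

### Proof of Proposition 3.1

The upper bound is in Lemma B.3. By (6), (12) and (13), the functions $\rho$ and $wu_I(\gamma)$ differ by $O^+(h^{1/2})$ in $L^2[-1,1]$. Both are $O^+(1)$-Lipschitz on $\mathcal E$, so they differ by $O^+(h^{1/3})$ at $0$.

Put $z=\gamma(I)/\int_Iw$. Then $u_I(\gamma)=z+u_I(\gamma-zw)$, and the two summands are independent. Hence $\operatorname{Var}u_I(\gamma)(0)\ge1/\int_Iw\ge c/L$. ∎

### Proof of Theorem 3.1

Fix $x\in\mathcal I_n$, and put $b=E\rho$ and $\bar R=ER$. Let $\tilde f$ be the Taylor polynomial of $f_0$ at $x$, of degree $\lceil s\rceil-1$. For $|y|\le1$ and $t\in I$, define

$$w_y(t)=e^{\tilde f(x+y+ht)},\qquad\phi_y(t)=\tilde f^{(m)}(x+y+ht),\qquad b_y=\mathcal B(w_y,\phi_y).$$

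By Lemma D.2 and Taylor's theorem in $y$, for each $g$ there is a polynomial $\pi_g$ of degree at most $k$ with

$$\int gb_{ha}=\pi_g(a)+O^+(\varepsilon\|g\|_2),\qquad|a|\le2.\tag{15}$$

Now move the center to $x+ha$. The true weight and drift for this center differ from $w_{ha}$ and $\phi_{ha}$ by $O^+(h^s)$ and $O^+(h^\alpha)$, respectively. By Lemma C.1 and Corollary D.3, the quadratic problem at this center satisfies

$$E\langle g,u_I(\xi)\rangle_w=\int gb_{ha}+O^+(r_g),\qquad r_g=\varepsilon\|g\|_{BV}+h^\alpha\|g\|_1.\tag{16}$$

**Smooth test functions.** Take $g=e_0$. Since $E\xi(e_0)=0$ and $\varepsilon\le h^\alpha$, equations (12), (15) and (16) give

$$\bar R(a)=-\int e_0b_{ha}+O^+(h^\alpha)=-\pi_{e_0}(a)+O^+(h^\alpha),\qquad|a|\le2.\tag{17}$$

Let $G$ be smooth and supported in $[-2,2]$. Then $G^{(m)}$ is orthogonal to $\pi_{e_0}$. Taking expectations in (3) therefore gives

$$\int Gb=-\int\bar R\,G^{(m)}=O^+(h^\alpha\|G^{(m)}\|_\infty).\tag{18}$$

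**Rough test functions.** Let $g$ be supported in $[-1,1]$. By (12), (15) and (16),

$$\int g(t)\,b(a+t)\,dt=\pi_g(a)+O^+(r_g),\qquad|a|\le2.$$

Choose $\mathcal K\in C_c^\infty(-1,1)$ with $\int\mathcal K\pi=\pi(0)$ for all polynomials $\pi$ of degree at most $k$. Integrate the last display against $\mathcal K(a)$, and compare with its value at $a=0$. This shows that $\int gb=\int(\mathcal K*g)b+O^+(r_g)$. Applying (18) to $G=\mathcal K*g$, we conclude that

$$\int gb=O^+\big(\varepsilon\|g\|_{BV}+h^\alpha\|g\|_1\big).\tag{19}$$

For (a), first let $|A|\le h$, and take $g$ to be the rescaled indicator of $A$. Multiplying (19) by $h\varepsilon$ gives $O^+(n^{-1}+h^s|A|)$. Cut a longer interval into pieces $A'$ with lengths in $[h/2,h]$. Each piece satisfies $n^{-1}\le2h^s|A'|$, so the bounds add up to the claim.

For (b), take $g=h^{-1}\mathcal K(\cdot/h)$. Then $\|g\|_{BV}\le C/h$ and $\|g\|_1\le C$. The bound on $\rho^{(k)}$ in Lemma B.3 gives $b(0)=\int gb+O^+(h^k)$. Hence $b(0)=O^+(h^k+h^\alpha)$. Multiplying by $\varepsilon$ completes the proof. ∎

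### Proof of Theorem 3.2

**Construction of $H_k$.** Consider the Gaussian problem with $w=\tau=1$ and $\phi\equiv\vartheta$. Put $H^\Lambda(\vartheta)=ER_{[-\Lambda,\Lambda]}(0)$. This function is odd by symmetry and bounded by one. It is continuous by Corollary D.3.

Let $I'\supset[-\Lambda,\Lambda]$ have length at most $\Lambda^3$. With probability $1-O(1/\Lambda)$, the noise satisfies $[\gamma]\le\log\Lambda$ and is $(\log\Lambda)^2$-oscillating on $I'$. Lemmas B.1 and B.2 with $\kappa=0$ give

$$ER_{I'}(0)=H^\Lambda(\vartheta)+O(1/\Lambda),\tag{20}$$

locally uniformly in $\vartheta$. Hence $H^\Lambda$ converges locally uniformly as $\Lambda\to\infty$. Call the limit $H_k$.

**The limit at infinity.** Let $\vartheta>0$ and $I'=[-\Lambda^2,\Lambda^2]$. By (20) and translation, $|I'|^{-1}\int_{I'}ER\to H_k(\vartheta)$. Taking $g=u$ in (3) gives

$$\vartheta\int_{I'} R=|\mu|(I')+\int_{I'} u^2-\gamma(u).$$

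Apply (1) and (2) on each cell, using the noise bound of that cell alone. For $0<\delta<1/2$ this yields
$$E\gamma(u)\le\delta E|D^mu|(I')+E\int u^2+C_\delta|I'|,$$
with $C_\delta$ independent of $\vartheta$. We also have
$$|D^mu|(I')\le|\mu|(I')+\vartheta|I'|,\qquad|\mu|(I')\ge\vartheta|I'|-2\|u^{(k)}\|_\infty.$$
By Lemma B.1, $E\|u^{(k)}\|_\infty=o(|I'|)$. Thus $H_k(\vartheta)\ge1-2\delta-C_\delta/\vartheta$, and so $H_k(\vartheta)\to1$.

**Identification.** Fix $x\in(0,1)$. By (12), Lemma C.1 and Corollary D.3, $\bar R(0)$ differs by $o(1)$ from the Gaussian value $ER_I(0)$ with constant coefficients $w=p_0(x)$ and $\phi=f_0^{(m)}(x)$.

Put $\varrho=(\tau^2/w)^{1/(2k+1)}$, and substitute $t=\varrho\tilde t$ and $u=(w\varrho)^{-1/2}\tilde u$. This gives the standard problem with drift $\tau\varrho\phi=\vartheta(x)$, and it preserves $R/\tau$. Hence $E\mathcal R(x)/\lambda_n\to H_k(\vartheta(x))$. Since $\|E\mathcal R\|_\infty\le3\lambda_n$, equation (8) and dominated convergence finish the proof. ∎

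### Proof of Theorem 3.3

The $B$ fits are i.i.d. By Proposition 3.1, $\operatorname{Var}\bar p_n(x)$ is bounded above and below by $(nh_N)^{-1}$, up to logarithms. By Theorem 3.1(b), the bias is $O^+(h_N^s)$. This proves (a).

In (b), the ratio of bias to standard deviation is $O^+(n^{(1-\nu/\nu_s)/2})\to0$. The standardized fourth moment of one fit is $O^+(1)$, while $B\asymp n^{1-\nu}$. The Berry–Esseen theorem gives uniform normality. Chebyshev's inequality shows that $\hat\sigma_n^2(x)$ divided by the variance of one fit tends to one, uniformly. ∎

## Appendix F. Proofs for Section 4

We use the following standard facts (Bogachev, 1998). Let $F$ be a Gaussian functional that is $a$-Lipschitz along Cameron–Martin directions. Then $P(|F-EF|>z)\le2e^{-z^2/(2a^2)}$, and the Wiener chaos components $F_j$ of $F$ satisfy $\sum_jj\,EF_j^2\le a^2$. In particular, $\operatorname{Var}F\le a^2$.

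### Proof of Theorem 4.1

By Proposition 3.1, the quadratic remainder is $o_P(n^{-1/2})$. So it suffices to treat $\hat P_ng$.

Put $\tilde g(t)=\sqrt h\,g(x+ht)$. Then $\|\tilde g\|_w^2=P_0g^2$ and $\sqrt n(\hat P_n-P_0)g=\int\tilde g\rho$. By (13), the latter differs from $\langle\tilde g,u_{I_*}(\gamma^\circ)\rangle_w$ by $o(1)$ in $L^2$. By (4), that Gaussian functional is $\|\tilde g\|_w$-Lipschitz. Hence $\limsup n\operatorname{Var}(\hat P_ng)\le P_0g^2$.

For the mean, use Theorem 3.1(b) on $\mathcal I_n$, and Proposition 3.1 with Hölder's inequality on its complement:

$$|E\hat P_ng-P_0g|=\|g\|_q\,O^+\big(h^{\min(s,2k+1)}+h^{k+2-1/q}\big).$$

This is $o(n^{-1/2})$, because $n^{-1/2}=h^{k+3/2}$. Therefore

$$\limsup_n\,nE\{(\hat P_n-P_0)g\}^2\le P_0g^2\qquad\text{for every }g\in L^q.\tag{21}$$

For a polynomial $g_0$, equation (8) gives $(\hat P_n-P_n)g_0=O_P(\lambda_n)=o_P(n^{-1/2})$. Apply (21) to $g-g_0$, note that $P_n$ satisfies the same bound, and let $\|g-g_0\|_2\to0$. This proves the expansion.

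Now let $g$ have positive Sobolev smoothness. Mollification at scale $h^{1/m}$ gives $g_0$ with $\|g_0^{(m)}\|_1\le C/h$ and $\|g-g_0\|_2=O(h^c)$. On $\mathcal E$, equation (8) gives $\sqrt n|(\hat P_n-P_n)g_0|\le Ch^{m-3/2}$ for all $\tau$. The quadratic remainder is also uniform on $\mathcal E$.

It remains to treat $g_1=g-g_0$. Write $u_\tau=u_{I_*}(\gamma^\circ)$. The same bias bounds and (13) give $\|Eu_\tau\|_w=O^+(1)$. By Gaussian concentration, the maximum of $|\langle\tilde g_1,u_\tau\rangle_w|$ over a $\tau$-grid of mesh $1/n$ is $O^+(h^c)$. The argument for (4) gives
$$\|u_\tau-u_{\tau'}\|_w^2\le|\tau-\tau'|\,(|\mu_\tau|+|\mu_{\tau'}|)(I_*).$$
On $\mathcal E$, this is $O^+(1/(nh))$ between neighboring grid points. By (13), $\sup_\tau\sqrt n|(\hat P_n-P_0)g_1|=o_P(1)$. Since also $\sqrt n(P_n-P_0)g_1=o_P(1)$, the proof is complete. ∎

### Proof of Theorem 4.2

**Reduction to the Gaussian window.** Put
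$$Y=\frac{(F_n-F_0)(x)}{h\varepsilon},\qquad D=\frac{(\hat F_n-F_n)(x)}{h\varepsilon}=(-1)^kR^{(k)}(0+).$$
Since $(h\varepsilon)^2=h/n$, we have $\Delta_n=-E(D^2+2DY)$.

Let $g=1_{[-L,0]}$, $F=\langle g,u_I(\gamma)\rangle_w$ and $D_G=F-\gamma(g)$. By (6), (12) and (13), $D-D_G=O^+(\sqrt\varepsilon)$. By (9), $Y$ differs by $O^+(\varepsilon)$ from $Y^\circ=\gamma^\circ(I_*\cap(-\infty,0])$. Also $EY^2\le1/h$.

The centered variable $Y^\circ-\gamma(g)$ depends only on $\gamma(I)$ and on the noise outside $I$. By (6), it is independent of $D_G$. Hence

$$\Delta_n=\|g\|_w^2-\operatorname{Var}F-(EF)^2+O^+(\sqrt{\varepsilon/h}).\tag{22}$$

This gives the upper bound on $\Delta_n$.

**The mean.** Put $\alpha'=\min(\alpha,1)$. By (17) and Lemma D.2, $\bar R$ is within $O^+(h^{\alpha'})$ of a constant on $[-1,1]$. By Theorem 3.1(b), $\bar R^{(m)}=(-1)^kb=O^+(h^{\alpha'})$ there. Since $1\le k<m$, inequality (2) gives $\bar R^{(k)}(0)=O^+(h^{\alpha'})$. Thus $EF=ED_G$ vanishes at a polynomial rate.

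**The variance.** The function $\theta\mapsto EV(\gamma+w\theta)$ on $L^2(w)$ is smooth and convex, with a 1-Lipschitz gradient. Its Hessian $M$ at zero is therefore symmetric, with $0\preceq M\preceq\mathrm{Id}$. By the Cameron–Martin formula,

$$(Mg)(t)=E[u_I(\gamma)(t)\,\gamma(g)].$$

The first chaos component of $F$ has variance $\|Mg\|_w^2$, and $F$ is $\|g\|_w$-Lipschitz. Using $\mathrm{Id}-M^2\succeq(\mathrm{Id}-M)^2$, we get

$$\operatorname{Var}F\le\tfrac12\|g\|_w^2+\tfrac12\|Mg\|_w^2\le\|g\|_w^2-\tfrac12\|g-Mg\|_w^2.$$

By Lemma B.1, $Mg$ is $O^+(1)$-Lipschitz, whereas $g$ has a unit jump at $0$. Hence $\|g-Mg\|_w^2\ge(\log n)^{-C}$. The other terms in (22) vanish at a polynomial rate, which proves the lower bound on $\Delta_n$. ∎
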